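# Classifying interface architectures through simulation relations in abstraction-based control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abstraction-based control, an interface turns any controller of an abstract system into a state-feedback controller of the concrete one. Calbert, Girard and Jungers matched five wirings of such an interface with five simulation relations, under a side assumption on the quantizer. We treat all 320 loop-free wirings of their model, with no side assumption and no bound on the memory, and ask when a prescribed relation can be implemented. For 123 wirings, the answer is one of 18 explicit and pairwise inequivalent simulation relations, for finite and infinite systems alike. For the other 197, no first-order formula gives the answer, even on finite systems. On explicitly given finite systems, the question is P-complete for 4 of these wirings, NP-complete for 143, PSPACE-complete for 18 and EXPTIME-complete for 32. We also show that the converse part of the earlier theorem fails, as stated, for four of its five relations, and that a stronger assumption restores it for one of them.

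*Key words:* abstraction; simulation relations; control architectures; computational complexity.

## 1 Introduction

Abstraction-based control solves a control problem in three steps. The concrete system $\mathcal S_1$ is related to an abstract system $\mathcal S_2$, a controller is synthesized for $\mathcal S_2$, and this controller is concretized for $\mathcal S_1$. The relation established in the first step determines what has to be built in the third.

An *alternating simulation relation* (ASR) always allows concretization (Alur et al. 1998, Tabuada 2009), but the resulting controller may have to run the abstraction online. The *feedback refinement relation* (FRR) of Reissig et al. (2017) and the *memoryless concretization relation* (MCR) studied by Calbert et al. (2024) avoid this cost. Each is necessary and sufficient for a fixed concretization scheme. Majumdar et al. (2020) treat the related question of output feedback.

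The closest work is Calbert, Girard & Jungers (2026), henceforth CGJ. Building on Girard & Pappas (2009), they describe concretization by an *interface* made of an input block, a memory block and a quantizer. An *architecture* specifies which signals the two blocks read. Their Theorem 4 pairs five relations with five architectures, and asserts the converse implications under a *common quantization assumption*. They leave open a systematic correspondence beyond these five cases. This leads to the question:

> *Which architectures are characterized by a simulation relation, and by which one?*

We answer it for every loop-free architecture of their model, where a notion of simulation relation means a first-order condition on the two systems and the relation (Theorem 1). Three tests on the wiring decide the matter. If all three are passed, the characterizing formula is read off the wiring. Otherwise no such formula exists, and we determine the exact complexity of deciding whether a given relation between finite systems can be implemented.

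The classification identifies the minimal architectures that implement every ASR, and those for which polynomial memory is not enough. It also leads to a correction of the converse in CGJ (Theorem 2).

Several of our tools are classical. Nested information comes from team theory (Ho & Chu 1972). Its absence is a known source of NP-hardness in control (Papadimitriou & Tsitsiklis 1986) and in logic (Blass & Gurevich 1986). Subset constructions and the simulation of space-bounded machines by games of incomplete information go back to Reif (1984). Letting the memory prescribe a feedback law follows Nayyar et al. (2013).

**Notation:** We write $[n]=\{1,\dots,n\}$ and identify a relation $R$ with the set-valued map $R(x)=\{q\mid (x,q)\in R\}$. For a set $Y$ of variables, $h(Y)$ denotes a map that depends only on these variables. Single-valued maps are extended arbitrarily where they are left unspecified. The axiom of choice is used for infinite systems.

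## 2 Control framework

**Definition 1.** A *simple system* is a triple $\mathcal S=(\mathcal X,\mathcal U,F)$ with nonempty sets of states and inputs and a map $F:\mathcal X\times\mathcal U\to2^{\mathcal X}$. The inputs *available* at $x$ form the set $\mathcal U(x)=\{u\mid F(x,u)\ne\varnothing\}$. A state with no available input is *terminal*. △

Throughout, $\mathcal S_i=(\mathcal X_i,\mathcal U_i,F_i)$ for $i=1,2$, and $R\subseteq\mathcal X_1\times\mathcal X_2$. We write $x,u$ for the concrete state and input, and $q,v$ for the abstract ones. A *request* is a triple $(x,q,v)$ with $(x,q)\in R$ and $v\in\mathcal U_2(q)$.

**Definition 2.** The relation $R$ is an ASR if, for every request, there is $u\in\mathcal U_1(x)$ such that every $x^+\in F_1(x,u)$ admits some $q^+\in F_2(q,v)\cap R(x^+)$. It is moreover

- a *predictive simulation relation* (PSR) if these choices can be made with $q^+$ independent of $x^+$;
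- a *feedforward abstraction relation* (FAR) if they can be made with $q^+$ depending only on $(q,v)$;
- an MCR if $u$ can be chosen so that also $R(x^+)\subseteq F_2(q,v)$ for all these $x^+$;
- an FRR if the choice $u=v$ meets the MCR condition. △

An interface has a memory $z$, a block $h_1$ that produces $u$, and a block $h_2$ that produces the next memory value $z^+$.

**Definition 3.** An *architecture* is a pair $\sigma=(\nu_1,\nu_2)$ with $\nu_1\subseteq\{x,v,z,z^+\}$ and $\nu_2\subseteq\{x,v,z,u,x^+\}$, such that $z^+\in\nu_1$ implies $u,x^+\notin\nu_2$. △

These are exactly the wirings without an algebraic loop. There are $8\cdot32+8\cdot8=320$ of them.

**Definition 4.** A *$\sigma$-interface* consists of a set $\mathcal Z$, maps $h_1(\nu_1)\subseteq\mathcal U_1$ and $h_2(\nu_2)\subseteq\mathcal Z$ with nonempty values, and a quantizer $\widetilde R\subseteq(\mathcal X_1\times\mathcal Z)\times\mathcal X_2$, with the following property. Let $q\in\widetilde R(x,z)$ and $v\in\mathcal U_2(q)$. However one chooses, in causal order,
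$$u\in h_1(\nu_1),\qquad x^+\in F_1(x,u),\qquad z^+\in h_2(\nu_2),$$
one has $u\in\mathcal U_1(x)$ and $\varnothing\ne\widetilde R(x^+,z^+)\subseteq F_2(q,v)$.

The interface *implements* $R$ if $R(x)=\bigcup_z\widetilde R(x,z)$ for all $x$. We then call $R$ *$\sigma$-implementable*. △

This is Definition 12 of CGJ, together with their projection (27). We have made explicit the non-blocking conditions, which they use in the proof of their Theorem 3. Without these conditions, empty-valued maps would implement every relation. Their Theorem 3 shows that an interface concretizes every abstract controller.

## 3 Characterization of control architectures

### 3.1 Policies

The *normal form* of $\sigma$ is the pair $(A,B)$ with $B=\nu_2$ and
$$A=\nu_1\ \text{ if } z^+\notin\nu_1,\qquad A=(\nu_1\setminus\{z^+\})\cup\nu_2\ \text{ otherwise}.$$
In both cases $A\subseteq\{x,v,z\}$.

**Definition 5.** A *policy* for $\sigma$ consists of a set $\mathcal Z$ and single-valued maps
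$$h_1(A)\in\mathcal U_1,\qquad h_2(B)\in\mathcal Z,\qquad \rho:\mathcal X_1\times\mathcal Z\to\mathcal X_2,\qquad \iota:R\to\mathcal Z,$$
with $\rho(x,\iota(x,q))=q$.

A *run* starts at any $(x,q)\in R$ with $z=\iota(x,q)$. At each step, $v\in\mathcal U_2(q)$ is arbitrary, $u=h_1(A)$, $x^+\in F_1(x,u)$ is arbitrary, $z^+=h_2(B)$, and $q^+=\rho(x^+,z^+)$. The policy is *correct* if $u\in\mathcal U_1(x)$ and $q^+\in F_2(q,v)\cap R(x^+)$ at every step of every run. △

By Lemma 2 in Appendix B, $R$ is $\sigma$-implementable if and only if a correct policy exists.

At the start of a run, the memory can hold the pair $(x,q)$. For a set $Y$ of signals, we therefore put $K(Y)=Y\cap\{x,v\}$ if $z\notin Y$, and $K(Y)=(Y\cap\{v\})\cup\{x,q\}$ otherwise. The possible values are the six *information sets*
$$\varnothing,\quad\{x\},\quad\{x,q\},\quad\{v\},\quad\{x,v\},\quad\{x,q,v\}.$$

**Definition 6.** An architecture is

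1. *nested* if $K(A)\subseteq K(B)$;
2. *blind* if $z\in B$ and $x,x^+\notin B$;
3. *lagging* if $z\in A$, $x\notin A$ and $x^+\notin B$.

It is *regular* if it is nested and neither blind nor lagging. △

Intuitively, a blind memory feeds back on itself without measuring the state. A lagging input block sees the state only through a memory that is at least one step old.

### 3.2 Key relations

Let $\psi$ be the formula
$$(x,q,v)\text{ is a request}\ \Rightarrow\ \Big[u\in\mathcal U_1(x)\ \wedge\ \big(x^+\in F_1(x,u)\Rightarrow q^+\in F_2(q,v)\cap R(x^+)\big)\Big].$$

**Definition 7.** Given information sets $K_1\subseteq K_2$, we call $R$ a *$(K_1,K_2)$-simulation relation* if
$$\forall K_1\ \ \exists u\ \ \forall (K_2\setminus K_1)\ \ \forall x^+\ \ \exists q^+\ \ \forall(\{x,q,v\}\setminus K_2):\ \psi.\tag{1}$$
Equivalently, there are maps $u=k(K_1)$ and $q^+=g(K_2,x^+)$ under which $\psi$ always holds. △

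There are $6\cdot3=18$ such pairs. The choice $K_1=K_2=\{x,q,v\}$ gives ASR. With $K_1=\{v\}$, the concrete input is a fixed relabelling of the abstract one. With $K_1=K_2=\{x,v\}$, neither decision may depend on the current abstract state.

We will use the following device twice. For $\xi\in\{x,q,v\}$, a *$\xi$-family* is a list of triples $(x_i,q_i,v_i)$ such that:

- for $\xi=x$, the $x_i$ are distinct, the $q_i$ are distinct, and the $v_i$ are equal;
- for $\xi=q$, the $q_i$ are distinct and the other two coordinates are constant;
- for $\xi=v$, the $v_i$ are distinct and the other two coordinates are constant.

An information set distinguishes all these triples if it contains $\xi$, and none of them otherwise. The pairs $(q_i,v_i)$ are always distinct. Whenever we use a family, $R$ contains the pairs $(x_i,q_i)$, and $F_2$ is empty outside the pairs $(q_i,v_i)$. The triples will then be exactly the requests.

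**Proposition 1.** *Every $(K_1,K_2)$-simulation relation is a $(K_1',K_2')$-simulation relation if and only if $K_1\subseteq K_1'$ and $K_2\subseteq K_2'$. In particular, the 18 notions are pairwise inequivalent, already on finite systems.*

**Proof.** Sufficiency holds because $k$ and $g$ may ignore arguments. For necessity, take a $\xi$-family indexed by $i\in\{1,2\}$ and consider two instances.

In the first, let $F_1(x_i,c)=\{y_c\}$ and $R(y_c)=\{p_c\}$ for $c\in\mathcal U_1=\{1,2\}$, and let $F_2(q_i,v_i)=\{p_i\}$. Request $i$ needs input $i$, so (1) holds if and only if $\xi\in K_1$.

In the second, there is a single concrete input, which leads from each $x_i$ to a state $y$. Let $R(y)=\{p_1,p_2\}$ and $F_2(q_i,v_i)=\{p_i\}$. Request $i$ needs $q^+=p_i$, so (1) holds if and only if $\xi\in K_2$.

If an inclusion fails, choose $\xi$ in $K_1\setminus K_1'$ or $K_2\setminus K_2'$ and use the corresponding instance. ■

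### 3.3 Main results

We first give conditions under which a single step decides implementability.

**Lemma 1.** *Consider the condition*

> **(C)** *there are maps $u=k(K(A))$ and $q^+=g(K(B),B\cap\{u\},x^+)$ under which $\psi$ always holds.*

*Every $\sigma$-implementable relation satisfies (C). If $\sigma$ is neither blind nor lagging, (C) yields a correct policy, whose memory has polynomial size for finite systems.*

**Proof.** Given a correct policy, substitute $z=\iota(x,q)$ in $h_1(A)$ and in $\rho(x^+,h_2(B))$. This defines $k$ and $g$, and $\psi$ expresses correctness of the first step.

Conversely, assume (C). It suffices to build a policy that evaluates $k$ and $g$ at every step, since $\psi$ then gives correctness by induction.

Suppose $x^+\in B$. Let $\mathcal Z=\mathcal X_1\times\mathcal X_2$ hold the current pair $(x,q)$, let $\iota$ be the inclusion, and let $\rho$ return the second component of $z$. Take $h_1=k$ and $h_2=(x^+,g)$.

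Suppose $x^+\notin B$. Let $\mathcal Z$ be the disjoint union of $\mathcal X_2$ and the set of values $o$ of the variables $K(B)\cup(B\cap\{u\})$. Put $\iota(x,q)=q$, $\rho(x,q)=q$ and $\rho(x,o)=g(o,x)$. Since $\sigma$ is neither blind nor lagging, a block that reads $z$ also reads $x$, so it can compute $q=\rho(x,z)$. Hence $h_1$ can evaluate $k$, and $h_2$ can output the current value of $o$. ■

A property of $(\mathcal S_1,\mathcal S_2,R)$ is *first-order* if it is expressed by one sentence that quantifies over states and inputs and uses $F_1$, $F_2$, $R$ and equality. All the notions of Definitions 2 and 7 are first-order. In complexity statements, the systems and $R$ are finite and given by their tables, and reductions use logarithmic space.

**Theorem 1.** *Let $\sigma$ be an architecture with normal form $(A,B)$.*

1. *If $\sigma$ is regular, then for all simple systems, $R$ is $\sigma$-implementable if and only if it is a $(K(A),K(B))$-simulation relation. There are 123 regular architectures, and all 18 notions occur.*
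2. *Otherwise, $\sigma$-implementability is not first-order, even on finite systems. Deciding it is complete for the class shown below.*

| Non-regular architectures | Class | Number |
|---|---|---|
| $A=\{z\}$, $\{z,x\}\subseteq B$ and $x^+\notin B$ | P | 4 |
| $B=\{z\}$; or $B=\{z,u\}$ and $A\subseteq\{z\}$ | PSPACE | 18 |
| all other blind ones; or $A=\{z,v\}$ and $B\in\{\{z,x\},\{z,x,u\}\}$ | EXPTIME | 32 |
| all remaining ones | NP | 143 |

**Proof.** If $\sigma$ is nested, $u$ is a function of $K(B)$, so the argument $u$ of $g$ is redundant. Condition (C) is then (1), and Lemma 1 gives the equivalence in part 1. To obtain a prescribed pair $(K_1,K_2)$, replace $q$ by $z$ in both sets and add $x^+$ to the second. The resulting architecture is regular.

For the counts, the wires $v$ can be placed in 3 nested ways, and the wires $x,z$ in 11. In 7 of these 11, $h_2$ does not read $z$ without $x$. In 6 of them, neither block does. With $z^+\notin\nu_1$, the wire $u$ is free, which gives $3\cdot2\cdot(11+6)=102$ regular architectures. With $z^+\in\nu_1$, there are $3\cdot7=21$. There are $32+16=48$ blind architectures, of which $16+2$ lie in the second row. The first row and the non-blind part of the third force $z^+\notin\nu_1$, and have 4 and 2 members. This leaves 143.

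The upper bounds in part 2 are proved in Section 5. The lower bounds and the non-definability are proved in Appendix A. ■

## 4 Properties

### 4.1 Universal architectures and memory

By (C), every implementable relation is an ASR. We can now say when the converse holds.

**Corollary 1.** *An architecture implements every ASR if and only if it contains, componentwise, one of*
$$(\{z,v\},\{z,v,x^+\}),\qquad(\{z,v,x\},\{z,v,x\}),\qquad(\{z^+\},\{z,v,x\}).$$

**Proof.** These three are regular with $K(A)=K(B)=\{x,q,v\}$, and additional wires can be ignored. Conversely, suppose $\sigma$ implements every ASR. Implementability is then first-order, so $\sigma$ is regular. Proposition 1 gives $z,v\in A\cap B$. By regularity, $x^+\in B$ or $x\in A\cap B$, which yields the three cases. ■

**Corollary 2.** *For the 270 architectures that are regular or lie in the P or NP rows, every implementable relation between finite systems has an interface with polynomially many memory values. For each of the other 50, there are implementable instances of size polynomial in $n$ that require $2^n$ memory values.*

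**Proof.** See Proposition 4, Lemma 2 and Appendix A.3. ■

### 4.2 The common quantization assumption

Theorem 1 classifies the five architectures of CGJ as follows.

| Name in CGJ | $\nu_1$ | $\nu_2$ | Implementability |
|---|---|---|---|
| ASR | $z,v,x$ | $z,v,x^+$ | equivalent to ASR |
| PSR | $z,v,x$ | $z,v,x,u$ | equivalent to ASR |
| FAR | $z,v,x,z^+$ | $z,v$ | EXPTIME-complete |
| MCR | $z,v,x$ | $x^+$ | NP-complete |
| FRR | $v$ | $x^+$ | NP-complete |

The common quantization assumption requires that, for each $z$, the nonempty sets $\widetilde R(x,z)$ intersect pairwise. Its *strong form* will mean that they have a common element. Theorem 4(2) of CGJ asserts that, under the pairwise form, an interface with one of these architectures implements a relation of the same name. This fails in four cases. In the next two examples, both systems have the single input $0$.

**Example 1.** Let $\mathcal X_1=\{a\}$ with a self-loop, and let $\mathcal X_2=\{p,p'\}$ with $F_2(p,0)=F_2(p',0)=\{p\}$. Take $\mathcal Z=\mathcal X_2$, $\widetilde R(a,z)=\{z\}$ and $h_2\equiv\{p\}$. Then $R(a)=\{p,p'\}\not\subseteq F_2(p,0)$, so $R$ is neither an MCR nor an FRR. △

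**Example 2.** Let $F_1(x_0,0)=\{1,2,3\}$ and $F_2(q_0,0)=\{p_1,p_2,p_3\}$, with all other states terminal. Take $\mathcal Z=\{0,1\}$ and $h_2\equiv\{1\}$. Let the nonempty values of the quantizer be $\widetilde R(x_0,0)=\{q_0\}$ and $\widetilde R(i,1)=\{p_j\mid j\ne i\}$. No $p_j$ is related to all three successors of $x_0$, so $R$ is neither a PSR nor a FAR. △

Both interfaces satisfy the pairwise assumption. Their maps are constant, so they fit every architecture. In particular, none of these four relations is among the 18.

The examples do not affect the sufficiency part of CGJ. Nor do they affect the necessity results of Reissig et al. (2017) and Calbert et al. (2024), where the quantizer is $R$ itself. The next theorem shows that in three of the four cases no other first-order condition can replace the stated relation.

**Theorem 2.** *Restrict attention to interfaces satisfying the common quantization assumption.*

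1. *For the ASR, MCR and FRR architectures, neither form of the assumption changes which relations are implementable.*
2. *For the FAR architecture, under either form, implementability is EXPTIME-hard and is not first-order on finite systems.*
3. *For the PSR architecture, under the strong form, $R$ is implementable if and only if it is a PSR.*

**Proof.** (1) Here $x^+\in B$. In the interface given by Lemmas 1 and 2, each memory value determines $(x,q)$, so the strong form holds.

(2) See Appendix A.4 and A.5.

(3) This is the argument of CGJ, which is valid under the strong form. Given a request, choose $z$ with $q\in\widetilde R(x,z)$, then $u\in h_1(z,v,x)$ and $z^+\in h_2(z,v,x,u)$. The sets $\widetilde R(x^+,z^+)$, for $x^+\in F_1(x,u)$, are nonempty. A common element is the required $q^+$. Conversely, given a PSR, take $\mathcal Z=\mathcal X_2$ and $\widetilde R(x,z)=\{z\}\cap R(x)$, and let $h_1$ and $h_2$ return fixed witnesses $u$ and $q^+$ for the request $(x,z,v)$. ■

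## 5 Construction

We now construct policies for the architectures not covered by Lemma 1. A *slice* is a partial map $\beta$ from $\mathcal X_1$ to $\mathcal X_2$ whose graph lies in $R$. A *law* is a map $k(A\setminus\{z\})\in\mathcal U_1$. An *observation* is a value of the variables $B\setminus\{z\}$.

A family of slices is *closed* if each member $\beta$ has a law $k_\beta$ and, for each observation $o$, a successor $\beta_o$ in the family, with the following property. For all $x\in\operatorname{dom}\beta$ and $v\in\mathcal U_2(\beta(x))$, the input $u$ given by $k_\beta$ is available at $x$, and every $x^+\in F_1(x,u)$ satisfies
$$x^+\in\operatorname{dom}\beta_o,\qquad\beta_o(x^+)\in F_2(\beta(x),v),$$
where $o$ is the resulting observation. If $z\notin A$, all the laws $k_\beta$ must coincide.

**Proposition 2.** *If $z\in B$, then $R$ is $\sigma$-implementable if and only if some closed family contains every singleton slice.*

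**Proof.** Given a correct policy, let $\beta_z$ consist of the pairs $(x,q)$ that runs visit with memory $z$. It is a slice, since $q=\rho(x,z)$. The restrictions of the slices $\beta_z$ form a closed family: for a restriction of $\beta_z$, use the law $h_1(z,\cdot)$ and the successors $\beta_{h_2(z,o)}$. This family contains all singletons.

Conversely, use a closed family as memory, with $\iota(x,q)=\{(x,q)\}$, $\rho(x,\beta)=\beta(x)$, $h_1=k_\beta$ and $h_2=\beta_o$. By induction, every run keeps $x\in\operatorname{dom}\beta$ and satisfies the correctness conditions. ■

Now let $\sigma$ be nested and lagging, but not blind. Then $\{z,x\}\subseteq B$ and $x^+\notin B$. Moreover, either $A=\{z\}$, or $A=\{z,v\}$ and $v\in B$.

The *classes* at $q$ are the singletons of $\mathcal U_2(q)$ if $v\in B$. Otherwise, the only class is $\mathcal U_2(q)$, provided it is nonempty. A *record* is a tuple $(x,q,D,u)$ with $(x,q)\in R$, $D$ a class at $q$, and $u\in\mathcal U_1(x)$. A set $W$ of records *supports* a slice $\beta$ if some law $k$ satisfies $(x,\beta(x),D,k(v))\in W$ for all $x\in\operatorname{dom}\beta$, all classes $D$ at $\beta(x)$, and all $v\in D$.

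**Proposition 3.** *Let $\sigma$ be nested and lagging, but not blind. Then $R$ is $\sigma$-implementable if and only if some set $W$ of records*

1. *supports every singleton slice, and*
2. *supports, for each $(x,q,D,u)\in W$, a slice with domain $F_1(x,u)$ and values in $\bigcap_{v\in D}F_2(q,v)$.*

**Proof.** Given a correct policy, let $W$ contain the records that occur in its runs. The law $h_1(\iota(x,q),\cdot)$ gives condition 1. For condition 2, take a step at which the record occurs. The values $u$ and $z^+$ do not change when $v$ varies in $D$ and $x^+$ varies in $F_1(x,u)$. Indeed, $x^+\notin B$, and either $D$ is a singleton or neither block reads $v$. Hence the restriction of $\rho(\cdot,z^+)$ to $F_1(x,u)$ is the required slice, with law $h_1(z^+,\cdot)$.

Conversely, take $\mathcal Z=R\sqcup W$. The two conditions attach a slice $\beta$ and a law $k$ to each memory value. Let $\iota$ be the inclusion, and put $\rho(x,z)=\beta(x)$, $h_1=k$ and $h_2=(x,\beta(x),D,k(v))$, where $D$ is the class of $v$. If $v\notin B$, this last tuple does not depend on $v$. Condition 2 gives correctness by induction. ■

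**Proposition 4.** *The upper bounds of Theorem 1 hold. Outside the PSPACE and EXPTIME rows, every implementable finite instance has a correct policy with memory of polynomial size.*

**Proof.** If $z\notin B$, only the values of $\iota$ and $h_2$ are needed, and there are at most $|R|+|\mathcal X_1|^2|\mathcal U_1||\mathcal U_2|$ of them. If $z\in B$ and $\sigma$ is not blind, Lemma 1 or Proposition 3 gives polynomial memory, except for the two non-blind architectures of the EXPTIME row. A policy of polynomial size can be guessed and then checked by a graph search in $\mathcal X_1\times\mathcal Z$. This proves the memory bound and membership in NP.

In the P row, laws are constant. Condition 2 of Proposition 3 can then be tested for one record in polynomial time: try each constant, and choose $\beta(x^+)$ separately for each $x^+$. The test is monotone in $W$. Deleting failing records therefore yields the largest set satisfying condition 2, and it remains to test condition 1 on this set.

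In the other two rows, $z\in B$. There are exponentially many slices and laws, and polynomially many observations. If $z\notin A$, enumerate the common law first. Deleting slices that have no suitable law and successors then computes the largest closed family in exponential time.

In the PSPACE row, a slice and a law produce at most one observation. The largest closed family thus consists of the starting points of infinite paths in a graph on slices, whose edges can be tested in polynomial space. Guessing a path to a cycle takes polynomial space, and NPSPACE = PSPACE (Savitch 1970). ■

## 6 Conclusion

We classified all loop-free architectures of the interface model of CGJ. Without side assumptions, a first-order notion of simulation is characterized by one of them exactly when it is equivalent to one of 18 formulas. The wiring and the formula can be read off from each other. For every other architecture, we determined the complexity of implementability.

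The classification concerns state feedback and a prescribed relation $R$. It does not cover the joint design of $R$ and the interface. We have also not classified all 320 architectures under the common quantization assumption. In particular, the PSR architecture under its pairwise form remains open.

## A Proof of the lower bounds

In each construction, transitions and related pairs that are not listed are absent.

### A.1 NP-hardness

We reduce from 3-colourability of a graph $([n],E)$ with $n\ge2$, which is NP-complete (Garey et al. 1976). The letter $e$ ranges over all two-element subsets of $[n]$, and $\mathcal U_1=[3]$. An architecture in the NP row is not blind. Hence it is either not nested, or lagging with $A=\{z,v\}$.

*Architectures that are not nested.* Choose $\xi\in K(A)\setminus K(B)$ and a $\xi$-family indexed by $[n]$. Add concrete states $(c,e)$ for $c\in[3]$, and terminal abstract states $(e,a)$ for $a\in e$. Put
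$$F_1(x_i,c)=\{(c,e)\mid e\text{ arbitrary}\},\qquad R((c,e))=\{(e,a)\mid a\in e\},$$
$$F_2(q_i,v_i)=\{(e,a)\mid\text{if }e\in E\text{ and }i\in e,\text{ then }a=i\}.$$

Suppose $R$ is implementable, so that (C) holds. Let $c_i$ be the input that $k$ assigns to request $i$. The variables $K(B)$ are constant on the requests, and $x^+$ determines $u$. Hence $q^+$ depends only on $x^+$. If $e=\{i,j\}\in E$ and $c_i=c_j=c$, then the value of $q^+$ at $(c,e)$ must be both $(e,i)$ and $(e,j)$. Thus $(c_i)$ is a proper colouring.

Conversely, let $(c_i)$ be a proper colouring. Take $\mathcal Z=R\sqcup\{*\}$, where the values in $R$ hold the initial pair, and $h_2\equiv *$. Since $\xi\in K(A)$, the block $h_1$ can identify $i$ and return $c_i$. Let $\rho((c,e),*)=(e,a)$, where $a\in e$ has colour $c$ if such an element exists, and is arbitrary otherwise. The first step is correct, and every run ends there.

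*Lagging architectures with $A=\{z,v\}$.* The concrete states are $x_0$, the sets $e$, and $y_1,y_2,y_3$. Every input leads from $x_0$ to all the sets $e$, and $F_1(e,c)=\{y_c\}$.

The abstract states are $q_0$, the pairs $(e,\chi)$ with $\chi:e\to[3]$, and terminal states $p_1,p_2,p_3$. A single input is available at $q_0$, and it leads to all pairs $(e,\chi)$. For $a\in e$, put $F_2((e,\chi),a)=\{p_{\chi(a)}\}$. Relate $x_0$ to $q_0$ and $y_c$ to $p_c$. Relate $e$ to $(e,\chi)$ unless $e\in E$ and $\chi$ is constant.

Under a correct policy, all runs from $(x_0,q_0)$ have the same memory $z$ after one step, because $x^+\notin B$. If $\rho(e,z)=(e,\chi)$, correctness forces $h_1(z,a)=\chi(a)$ for $a\in e$. Hence $h_1(z,\cdot)$ is a proper colouring.

Conversely, let $\chi^*$ be a proper colouring. Take $\mathcal Z=R\sqcup\{*\}$ and $h_2\equiv*$ as before. Put $\rho(e,*)=(e,\chi^*|_e)$, $\rho(y_c,*)=p_c$ and $h_1(*,a)=\chi^*(a)$. From an initial pair $(e,(e,\chi))$, answer $a$ with $\chi(a)$. This policy is correct. ■

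### A.2 P-hardness

We reduce from the value problem for monotone circuits of fan-in two, which is P-complete (Goldschlager 1977). For a gate $\theta$ with predecessors $\theta_0,\theta_1$ and for $a,s\in\{0,1\}$, let $\delta(\theta,a,s)$ be $\theta_a$ at an OR gate and $\theta_s$ at an AND gate. At a true input gate, let $\delta(\theta,a,s)=\theta$. At a false input gate, it is undefined.

The abstract system is a single self-loop, related to every concrete state. A policy is thus correct exactly when its inputs are always available. The concrete states are $x_0$, the pairs $(\theta,s)$, and a sink that loops under every input. The inputs are $0,1,\mathrm{esc}_0,\mathrm{esc}_1$. Every input leads from $x_0$ to both states of the output gate. Put
$$F_1((\theta,s),a)=\{\delta(\theta,a,s)\}\times\{0,1\}\ \text{ when defined},\qquad F_1((\theta,s),\mathrm{esc}_s)=\{\text{sink}\}.$$

Suppose the circuit evaluates to true. From an initial state $(\theta,s)$, the memory holds $s$, so the policy can play $\mathrm{esc}_s$. From $x_0$, let the memory hold the current gate, and let $h_1$ select a true predecessor at OR gates. Since $z,x\in B$, the block $h_2$ can compute the next gate. All visited gates are true, so the policy is correct.

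Suppose the circuit evaluates to false, and consider a correct policy started at $x_0$. Since $x^+\notin B$, both states of the current gate are reached with the same memory. They receive the same input, which must therefore be $0$ or $1$. At a false OR or AND gate, some value of $s$ leads to a false predecessor. Some run thus reaches a false input gate, where neither $0$ nor $1$ is available. This is a contradiction. ■

### A.3 PSPACE-hardness and EXPTIME-hardness

We reduce from the row games of Appendix B, with data $(n,\Lambda,M,C,r_0)$. Add *escape letters* $\bot_1,\dots,\bot_n$. They make every pair of $R$ other than the designated initial one harmless, without helping the player.

The concrete states are $x_0$ and the pairs $(j,b)\in[n]\times M$. The abstract states are $q_0$ and the triples $(j,b,\mu)$, where $\mu$ is in $\Lambda$ or is an escape letter. States with an escape letter are terminal. Relate $x_0$ to $q_0$, and $(j,b)$ to every $(j,b,\mu)$. Put
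$$F_1(x_0,0)=[n]\times M,\qquad F_2(q_0,0)=\{(j,b,r_0(j))\mid j\in[n],\ b\in M\}.$$
For $\lambda\in\Lambda$, define
$$N(i,\lambda)=\{(j,c,\mu)\mid(\lambda,\mu)\in C^c_{ij}\}\ \cup\ \{(j,c,\bot_m)\mid m\ne i\}.$$
The letter $\bot_m$ is missing from $N(m,\lambda)$. Hence, for every row $r\in\Lambda^n$,
$$(j,c,\mu)\in\bigcap_iN(i,r(i))\iff\mu\in\Lambda\text{ and }(r(i),\mu)\in C^c_{ij}\text{ for all }i.\tag{2}$$

The remaining transitions come in three variants.

- **(I)** *$\sigma$ is blind, and $v\in B$ or $M=\{0\}$.* Put $F_1((i,b),0)=[n]\times M$ and $F_2((i,b,\lambda),b)=N(i,\lambda)$.
- **(II)** *$B=\{z,u\}$, and $A$ contains $x$ or $v$.* Proceed as in (I), but label the only concrete input available at $(i,b)$ by $b$.
- **(III)** *$A=\{z,v\}$, and $B$ is $\{z,x\}$ or $\{z,x,u\}$.* Add a terminal state $\mathrm{halt}$ to each system and relate these two states. Put $F_1((i,b),1)=[n]\times M$ and $F_1((i,b),0)=\{\mathrm{halt}\}$. At $q=(i,b,\lambda)$, the available inputs are the triples $v=(j,b,\mu)$ with the same $b$ and with $\mu\in\Lambda$. Put $F_2(q,v)=N(j,\mu)$ if $v=q$, and $F_2(q,v)=N(j,\mu)\cup\{\mathrm{halt}\}$ otherwise.

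We show that in each variant a correct policy exists if and only if the player wins.

*From a policy to a strategy.* Say that $z$ *displays* the rows $(r^b)_{b\in M}$ over $\Lambda$ if, for every $(j,b)$, some run visits $(j,b)$ with memory $z$ and abstract state $(j,b,r^b(j))$. One step after $(x_0,q_0)$, the memory displays copies of $r_0$.

Let $z$ display $(r^b)$, and fix $b$. We claim that there is a single $z^+$ with the following property: for every $i$, every state $(j,c)$ is reached with memory $z^+$ by a step in which
$$F_2(q,v)\subseteq N(i,r^b(i))\cup\{\mathrm{halt}\}.$$

In (I) and (II), take the steps from the states $(i,b)$. They share the values of $z$, $v$ and $u$, so they share $z^+$ because $\sigma$ is blind.

In (III), let $v_i=(i,b,r^b(i))$. At the state $(i,b)$, the input $v_i$ equals the abstract state, so halting is forbidden. Hence $h_1(z,v_i)=1$ for every $i$. Now take the steps from the single state $(1,b)$ under the inputs $v_i$. They share the values of $z$, $x$ and $u=1$, so they share $z^+$. This proves the claim.

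By correctness, $\rho((j,c),z^+)$ has the form $(j,c,\hat r^c(j))$ and lies in every $N(i,r^b(i))$. By (2), $\hat r^c$ is a legal answer to the move $c$ from the row $r^b$. Moreover, $z^+$ displays $(\hat r^c)_{c\in M}$. The player can therefore stay among displayed rows forever.

*From a strategy to a policy.* Let $s(r,c)$ be a winning answer to $c$ from a winning row $r$. The memory values are the initial pairs in $R$ and the families $z=(r^b)_{b\in M}$ of rows over the extended alphabet. For a family, put $\rho((j,b),z)=(j,b,r^b(j))$ and $\rho(\mathrm{halt},z)=\mathrm{halt}$. The memory is updated as follows.

- From $(x_0,q_0)$, move to copies of $r_0$.
- From an initial pair with abstract state $(i,b,\lambda)$, move to rows filled with one letter $\bot_m$, where $m\ne i$.
- From a family of winning rows, at the state $(i,b)$, move to $(s(r^b,c))_{c\in M}$.

When $M\neq\{0\}$, the block $h_2$ reads $b$ from $v$ in (I), from $u$ in (II), and from $x$ in (III).

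In (I) the input is constant, and in (II) the block $h_1$ reads $b$ from $x$ or $v$. In (III), a family answers $v=(j,b,\mu)$ with $1$ exactly when $\mu=r^b(j)$. The initial pair $(x_0,q_0)$ answers $0$, and any other initial pair $(x,q)$ answers $1$ exactly when $v=q$. Thus halting occurs only when $v\ne q$, where it is allowed. The step from $(x_0,q_0)$ is correct by construction, and every other step is correct by (2) or because $m\ne i$.

By Lemma 3, variant (I) with $M=\{0\}$ gives PSPACE-hardness for all blind architectures. With $M=\{0,1\}$, the three variants cover the EXPTIME row.

*Memory.* Apply variant (I) or (III) to the counter game of Lemma 3, and consider the policy that Lemma 2 derives from an interface. The displayed rows above form an infinite play, which contains $2^n$ distinct rows. Each of them is determined by a memory value of the form $(z,*)$. Hence the interface has at least $2^n$ memory values. ■

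### A.4 The FAR architecture under common quantization

Take a program as in Appendix B, with $\mathcal U_2=M=\{0,1\}$ and $\mathcal U_1=\mathcal T$. The concrete states are $x_0$ and the triples $(j,\gamma,\tau)\in[n]\times\Gamma\times\mathcal T$. Every input leads from $x_0$ to all states $(j,w^0_j,\tau_0)$. Put $F_1((j,\gamma,\tau),\hat\tau)=\{(j,\hat\gamma,\hat\tau)\}$ if $\hat\tau$ turns $\gamma$ into $\hat\gamma$ at cell $j$.

The abstract states are $q_0$, the instructions, and terminal states $\bot_1,\dots,\bot_n$. Put
$$F_2(q_0,b)=\{\tau_0\},\qquad F_2(\tau,b)=\Delta(\tau,b)\cup\{\bot_1,\dots,\bot_n\},$$
$$R(x_0)=\{q_0\},\qquad R((j,\gamma,\tau))=\{\tau,\bot_j\}.$$

Suppose an interface implements $R$ under the pairwise assumption. Say that $z$ *holds* $(w,\tau)$ if $\tau\in\widetilde R((j,w_j,\tau),z)$ for all $j$. Given such a $z$ and a move $b$, choose $z^+\in h_2(z,b)$. For each $j$, choose an input $\tau_j$ returned by $h_1$, with successor $(j,\hat w_j,\tau_j)$. The sets
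$$\widetilde R((j,\hat w_j,\tau_j),z^+)\subseteq\{\tau_j,\bot_j\}\cap F_2(\tau,b)$$
are nonempty and intersect pairwise. Since $n\ge2$, all the $\tau_j$ equal one instruction $\hat\tau\in\Delta(\tau,b)$, which belongs to each of these sets. So $(\hat w,\hat\tau)$ is a legal answer, and $z^+$ holds it. The step from $(x_0,q_0)$ shows that $(w^0,\tau_0)$ is held by some memory value. Hence the player wins.

Conversely, suppose the player wins. Use four kinds of memory values, each with a single abstract state, so that the strong form holds.

- A start value quantizes $x_0$ to $q_0$ and is followed by $(w^0,\tau_0)$.
- A winning configuration $(w,\tau)$ quantizes each $(j,w_j,\tau)$ to $\tau$. It is followed by a winning answer to $v$, whose instruction $h_1$ reads from $z^+$.
- A value $(j,\tau)$ quantizes each $(j,\gamma,\tau)$ to $\tau$. It is followed by $\bot_j$, and $h_1$ returns the idle instruction $\tau_0$.
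- A value $\bot_j$ quantizes each $(j,\gamma,\tau)$ to $\bot_j$.

This interface implements $R$. Lemma 3 gives EXPTIME-hardness. ■

### A.5 Non-definability

On finite systems, a first-order sentence is evaluated by circuits of constant depth, polynomial size and unbounded fan-in, since each quantifier becomes one layer of gates. No such circuits compute the parity of $m$ bits (Furst et al. 1984).

Parity reduces to each of our source problems through instances whose shape depends only on $m$.

- For A.2, take a monotone circuit of polynomial size that computes parity from the bits and their negations.
- For A.1, apply the standard reduction from circuit satisfiability to 3-colourability to a parity circuit. Pin each input vertex by an edge to the reference triangle.
- For A.3 and A.4, write the bits on the tape of a fixed machine that computes parity.

In each resulting instance, the state and input sets depend only on $m$ and have polynomial size. Each entry of the tables of $F_1$, $F_2$ and $R$ depends on at most one bit. A sentence defining implementability would therefore give constant-depth circuits of polynomial size for parity, which is impossible. ■

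## B Useful results

**Lemma 2.** *The relation $R$ is $\sigma$-implementable if and only if there is a correct policy for $\sigma$. For finite systems, both translations increase the size of the memory at most polynomially.*

**Proof.** Given an interface, replace $h_1$ and $h_2$ by single-valued selections. If $z^+\in\nu_1$, substitute $h_2$ into $h_1$, which then depends only on $A$. Use the memory $\mathcal Z\times(\mathcal X_2\sqcup\{*\})$. Both blocks ignore the second component, and the update sets it to $*$. Put $\iota(x,q)=(z,q)$ for some $z$ with $q\in\widetilde R(x,z)$. Put $\rho(x,(z,q))=q$, and choose $\rho(x,(z,*))$ in $\widetilde R(x,z)$ whenever this set is nonempty. By induction, $q\in\widetilde R(x,z)$ along every run, so the policy is correct.

Given a correct policy, let $\widetilde R$ consist of all $((x,z),q)$ visited by its runs. Its projection is $R$, and $\widetilde R(x,z)\subseteq\{\rho(x,z)\}$. Correctness therefore gives Definition 4 for the architecture $(A,B)$. If $z^+\in\nu_1$, add a second memory component, in which $h_2$ stores the values of its original arguments. The quantizer and $h_2$ ignore this component, and $h_1$ recovers the missing variables of $A$ from $z^+$. ■

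A *program* has $n\ge2$ cells, a finite alphabet $\Gamma$, an initial tape $w^0\in\Gamma^n$, a move set $M$ equal to $\{0\}$ or $\{0,1\}$, a finite set $\mathcal T$ of instructions, and successor sets $\Delta(\tau,b)\subseteq\mathcal T$. Each instruction names a cell, a symbol to read and a symbol to write, except for an idle initial instruction $\tau_0$, which names no cell. At its own cell, an instruction *turns* its read symbol into its write symbol, and applies to no other symbol. At every other cell, it turns each symbol into itself.

Play starts at $(w^0,\tau_0)$. From $(w,\tau)$, the adversary picks $b\in M$. The player must answer with $(\hat w,\hat\tau)$ such that $\hat\tau\in\Delta(\tau,b)$ and $\hat\tau$ turns $w_j$ into $\hat w_j$ at every cell $j$.

A *row game* has a width $n\ge2$, a finite alphabet $\Lambda$, a move set $M$, relations $C^b_{ij}\subseteq\Lambda^2$, and an initial row $r_0\in\Lambda^n$. From a row $r$, the adversary picks $b\in M$. The player must answer with a row $\hat r$ such that $(r(i),\hat r(j))\in C^b_{ij}$ for all $i,j\in[n]$.

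In both games, the player wins if some strategy allows play to continue forever.

**Lemma 3.** *For both games, deciding whether the player wins is EXPTIME-hard when $M=\{0,1\}$, and PSPACE-hard when $M=\{0\}$. There are also row games with $M=\{0\}$, of size polynomial in $n$ and won by the player, in which every infinite play contains $2^n$ distinct rows.*

**Proof.** Every language in EXPTIME is decided by an alternating machine in polynomial space (Chandra et al. 1981). We may assume that all computations halt and that universal choices are binary.

Let an instruction be a head position together with a transition. Let $\Delta(\tau,b)$ contain the transitions from the state and position reached after $\tau$. At a universal state, keep only the $b$-th choice for each read symbol. Make accepting states loop, and give rejecting states no transition. The player wins exactly when the machine accepts. Deterministic machines need only $M=\{0\}$, which gives PSPACE-hardness.

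To turn a program into a row game, take $\Lambda=\Gamma\times\mathcal T\times\mathcal T$ and $r_0(j)=(w^0_j,\tau_0,\tau_0)$. Let $C^b_{ij}$ relate $(\gamma,\pi,\tau)$ to $(\hat\gamma,\hat\pi,\hat\tau)$ when $\hat\pi=\tau$, $\hat\tau\in\Delta(\tau,b)$, and, if $i=j$, the instruction $\hat\tau$ turns $\gamma$ into $\hat\gamma$ at cell $j$.

A winning strategy in the program gives one in the row game, by writing the previous and the current instruction in every cell. Conversely, in a row that has a legal answer, all cells have the same last component, because each must equal the middle component of the first cell of the answer. Hence the rows of a winning strategy encode configurations, and consecutive rows encode legal moves of the program.

For the last claim, apply this translation to a deterministic program that increments an $n$-bit counter cyclically. ■
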